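# GAUSSIAN CONCENTRATION OF MISSPECIFIED POSTERIOR DISTRIBUTIONS WITHOUT UNIQUENESS OR CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution built from i.i.d. observations whose law need not belong to the model. Distances are measured by a truncated $L_2$ pseudo-metric between log-likelihoods. For any prior, under integrability conditions only, we prove a finite-sample tail bound for the distance between two posterior draws. The bound is Gaussian up to an explicit radius, and its scale is an increment of an expected free energy. Under empirical process and prior mass conditions, it yields concentration around the maximum likelihood estimate even when the Kullback-Leibler divergence has several minimizers or a degenerate one. For Lipschitz log-likelihoods on a convex body, with a prior density bounded below, the radius is of order $n^{-1/4}\sqrt{\log n}$. It becomes $n^{-\kappa/(4\kappa-4)}\sqrt{\log n}$ if the divergence grows at least like a power $\kappa\ge2$ of the distance to its minimizer. These orders cannot be improved in general.

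## 1. Introduction

Consider independent observations $x_1,x_2,\dots$ with common law $Q$, a family of densities $\{h_\sigma,\sigma\in\Theta\}$ which need not contain the density of $Q$, and a prior $\pi$ on $\Theta$. Write $\pi_n$ for the posterior distribution and $\theta_n$ for a maximum likelihood estimate.

Extending the work of Strasser (1976) to misspecified models, Abraham and Cadre (2008, Theorem 2) proved that for each $r$ there is a $k$ such that, with probability tending to one, $\pi_n$ gives mass at most $n^{-r}$ to the parameters farther than $\sqrt{k\log n/n}$ from $\theta_n$. They assume a twice differentiable parametric model whose Kullback-Leibler divergence from $Q$ has a unique minimizer, with a positive definite Hessian. The limit theorems of Bunke and Milhaud (1998), Kleijn and van der Vaart (2012), Miller (2021) and Brunel (2026) describe the posterior more precisely, but they also rest on uniqueness and curvature.

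Without uniqueness, Berk (1966) showed that the posterior need not converge. General contraction theorems, such as those of Kleijn and van der Vaart (2006) and Mildner (2026), then place it near the set of minimizers or in a sublevel set of the divergence. They do not say how it spreads inside that set. Nagayasu and Watanabe (2022) obtain the asymptotics of the free energy and of the generalization loss when the minimizer is not unique.

We show here that concentration around $\theta_n$ survives the loss of both uniqueness and curvature, in a pseudo-metric $\rho$ which is locally equivalent to the Euclidean distance in the regular case. Theorem 1 bounds the tail of the distance between two posterior draws, at all radii at once. It applies to any parameter space and any prior for which a certain expected free energy is finite. Theorem 2 moves the center to $\theta_n$, under empirical process and prior mass conditions, and the theorem of Abraham and Cadre follows from it after localization.

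For a Lipschitz model with a quartic minimum and a prior density bounded below, for instance, the radius is $n^{-1/3}\sqrt{\log n}$, although $\theta_n$ itself may fluctuate at order $n^{-1/6}$. With an arbitrary set of minimizers the radius is $n^{-1/4}\sqrt{\log n}$, although $\theta_n$ may not converge at all. In these cases $k$ depends on the confidence level, and in general it has to.

The closest results in method concern near-optimizers. Caponnetto and Rakhlin (2006) proved that the almost-minimizers of an empirical risk over a Donsker class have vanishing diameter. For Gaussian processes, see Chatterjee, Dembo and Ding (2013), Block et al. (2024) and the sharp bounds of Ota (2026). These results require control of the supremum of the process over the whole index set. Theorem 1 does not, and we apply it to a model in which the uniform law of large numbers fails. Like the Gaussian rotation used by Chatterjee, Dembo and Ding and by Ota, our proof perturbs the noise without changing its law. We resample a fraction of the observations, follow the marginal likelihood, and handle all fractions together by Hopf's maximal ergodic theorem.

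Section 2 fixes the setting. Section 3 contains the two concentration theorems and their applications. Section 4 deals with the posterior mean square distance and with optimality.

## 2. Notation and hypotheses

The sample space $\mathcal X$ and the parameter space $\Theta$ are measurable spaces. The $h_\sigma$ are densities with respect to a measure $\nu$, and $(\sigma,x)\mapsto h_\sigma(x)$ is measurable with values in $(0,\infty)$. We write $Q(g)=\int g\,dQ$, and $P$, $E$ refer to the sample. Suprema which are not measurable are handled by outer expectations. The letters $c,C$ denote positive constants which may change from line to line. We always assume the following.

**1** For some measurable function $\phi$, the functions $f_\sigma=\phi-\log h_\sigma$ are $Q$-integrable and $\sup_\sigma Q(f_\sigma^-)<\infty$.

If $Q$ has a density $q$ and all the Kullback-Leibler divergences are finite, this holds with $\phi=\log q$, because $f_\sigma^-\le h_\sigma/q$. Put
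$$K(\sigma)=Q(f_\sigma)-\inf_\tau Q(f_\tau),\qquad D_n(\sigma)=\sum_{i=1}^n\big(Q(f_\sigma)-f_\sigma(x_i)\big),$$
$$\rho(\sigma,\tau)^2=\iint\min\Big\{1,\Big(\log\frac{h_\sigma(x)h_\tau(y)}{h_\tau(x)h_\sigma(y)}\Big)^2\Big\}\,Q(dx)Q(dy).$$
By Minkowski's inequality $\rho$ is a pseudo-metric, and $\rho\le1$. If $h_\sigma\le Aq$ for all $\sigma$, then $A\rho$ dominates the Hellinger distance. Indeed, with $\alpha=\int\sqrt{h_\sigma h_\tau}\,d\nu$,
$$2-2\alpha\le2-2\alpha^2=\iint\Big(\sqrt{h_\sigma(x)h_\tau(y)}-\sqrt{h_\tau(x)h_\sigma(y)}\Big)^2\nu(dx)\nu(dy)\le A^2\rho(\sigma,\tau)^2.$$

Let $\mu_n$ be the probability proportional to $e^{-nK}\pi$, a localized prior in the sense of Catoni (2007). The posterior $\pi_n$ is proportional to $e^{D_n}\mu_n$. For $\beta\ge0$ and $0<a\le1$, define the expected free energy and its slope:
$$\Phi_n(\beta)=E\log\int e^{\beta D_n}d\mu_n,\qquad \lambda_n(a)=\frac{\Phi_n(1+a)-\Phi_n(1)}{an}=\frac1{an}E\log\int e^{aD_n}d\pi_n .$$
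We check in Section 3.1 that $\Phi_n$ is convex and nondecreasing, with values in $[0,\infty]$. We set $\lambda_n(a)=\infty$ if $\Phi_n(1+a)=\infty$. Otherwise, $\pi_n$ exists almost surely. For any fixed $\theta\in\Theta$, put $\Delta_n(\sigma)=D_n(\sigma)-D_n(\theta)$. Since $ED_n(\theta)=0$,
$$\lambda_n(1)\le n^{-1}E\sup_\sigma\Delta_n(\sigma).\tag{1}$$

The next two hypotheses are needed only for Theorem 2.

**2** There are a point $\theta$ with $K(\theta)=0$, a sequence $\gamma_n\ge1/n$ and a constant $C_0>0$ such that:

a) $\sup_\sigma\{\Delta_n(\sigma)-nK(\sigma)/2\}=O_P(n\gamma_n)$;

b) for every $R>0$, $E\sup\{\Delta_n(\sigma):K(\sigma)\le R\gamma_n\}=O(n\gamma_n)$;

c) $\rho(\sigma,\theta)^2\le C_0\,n\gamma_n\,(K(\sigma)+\gamma_n)$ for all $\sigma$ and $n$.

The minimizer $\theta$ need not be unique. If $\gamma_n\ge n^{-1/2}$, then c) is automatic, and a), b) hold as soon as $E\sup\Delta_n=O(n\gamma_n)$. For an estimate $\theta_n$, put
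$$L_n(\sigma)=\sum_{i=1}^n(f_\sigma-f_\theta)(x_i)=nK(\sigma)-\Delta_n(\sigma),$$
$$V_n=\{\sigma:\rho(\sigma,\theta_n)\le\sqrt{\gamma_n},\ L_n(\sigma)\le L_n(\theta_n)+1\}.$$

**3** There is $b>0$ such that, with probability tending to one, $\theta_n$ minimizes $L_n$ and $\pi(V_n)\ge n^{-b}$.

This is the counterpart of assumption 4 of Abraham and Cadre (2008).

## 3. Concentration properties of the posterior

### 3.1 Concentration of two posterior draws

**Theorem 1** *Assume 1). Let $n\ge1$, $0<a\le1$, $0<\varepsilon<1$, and let $\lambda\in(0,\infty)$ satisfy $\lambda\ge\lambda_n(a)$. With probability at least $1-\varepsilon$, simultaneously for all $\delta>0$,*
$$\pi_n^{\otimes2}\big(\rho(\sigma,\tau)\ge\delta\big)\le2\exp\Big(-\frac1{3072}\min\Big\{\frac{\varepsilon\delta^2}{\lambda},\ \delta\sqrt{an}\Big\}\Big).$$
*If moreover $\lambda\ge(an)^{-1/2}$, the minimum can be replaced by $\varepsilon\delta^2/\lambda$.*

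Three lemmas are needed. We first center the log-likelihood. By 1), $Q|f_\sigma|\le K(\sigma)+C$, so that $\int Q|f_\sigma|\,\mu_n(d\sigma)<\infty$. For a sample $\mathbf x=(x_1,\dots,x_n)$ we can therefore define
$$g_\sigma=Q(f_\sigma)-f_\sigma-\int\big(Q(f_\tau)-f_\tau\big)\mu_n(d\tau),\qquad G_\sigma(\mathbf x)=\sum_{i=1}^ng_\sigma(x_i),$$
$$\psi(\beta)=\log\int e^{\beta G_\sigma(\mathbf x)}\mu_n(d\sigma),\qquad F(\mathbf x)=\psi(1).$$
The integral in $g_\sigma$ is set to zero on the $Q$-null set where it is undefined. We have $Q(g_\sigma)=0$, and $\int G_\sigma\,\mu_n(d\sigma)=0$ almost surely. Hence, almost surely, $\psi$ is convex with $\psi\ge0=\psi(0)$, and so it is nondecreasing on $[0,\infty)$. Also $E\psi(\beta)=\Phi_n(\beta)$. Under the hypotheses of the theorem, $F$ is integrable and $\pi_n(d\sigma)=e^{G_\sigma-F}\mu_n(d\sigma)$.

We use two ways of producing a new sample $\mathbf x'$ from $\mathbf x$, and we write $E'$ for the expectation given $\mathbf x$.

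- One uniformly chosen coordinate is replaced by an independent draw from $Q$. We then write $TF(\mathbf x)=E'F(\mathbf x')$.
- Each coordinate is so replaced with probability $p$, independently of the others. We call this $p$-resampling and write $T_pF(\mathbf x)=E'F(\mathbf x')$.

All the $T^kF$ and $T_pF$ are convex combinations of the $2^n$ conditional expectations of $F$ given a subset of the coordinates. They are therefore finite outside a single null set.

**Lemma 1** *Suppose that $E(TF-F)^-\le\lambda$, and let $\ell>0$. With probability at least $1-\lambda/\ell$, we have $T_pF-F\le2np\ell$ for all $p\in[0,1/2]$.*

**Proof** Hopf's maximal ergodic theorem (see Garsia, 1965) states that if $T$ is a positive linear contraction of $L_1$ and $v\in L_1$, then $E(v1_A)\ge0$, where $A=\{\sup_{k\ge1}\sum_{j<k}T^jv>0\}$.

Our operator $T$ is positive, fixes the constants and preserves expectations. In particular $E(TF-F)^+=E(TF-F)^-\le\lambda$. Taking $v=TF-F-\ell$ gives $\ell P(A)\le\lambda$. The sums telescope, so outside $A$,
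$$T^kF-F\le k\ell\quad\text{for all }k\ge0.$$
Average this inequality over a Poisson variable $k$ with mean $-n\log(1-p)\le2np$. The numbers of times the $n$ coordinates are chosen are then independent Poisson variables, each nonzero with probability $p$. The average of $T^kF$ is thus $T_pF$. □

**Lemma 2** *Under $p$-resampling, put $\xi_\sigma=G_\sigma(\mathbf x')-G_\sigma(\mathbf x)$. For all $\mathbf x$, $\sigma$ and $\tau$,*
$$E'|\xi_\sigma-\xi_\tau|\ge\tfrac14\big(\sqrt{np}\,\rho(\sigma,\tau)-1\big).$$

**Proof** Let $\chi_i$ be the indicator that $x_i$ is replaced, and let $y_i$ be the replacement. Take a second independent family $(y_i')$ with law $Q$, and put
$$Y_i=(g_\sigma-g_\tau)(y_i)-(g_\sigma-g_\tau)(y_i').$$
Comparing the two resamplings with the same indicators gives $2E'|\xi_\sigma-\xi_\tau|\ge E|\sum_i\chi_iY_i|$.

The $Y_i$ are independent and symmetric, with $E\min(1,Y_i^2)=\rho(\sigma,\tau)^2$. Khintchine's inequality, applied to their signs, yields
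$$E\Big|\sum_i\chi_iY_i\Big|\ge3^{-1/2}E\sqrt U,\qquad U=\sum_i\chi_i\min(1,Y_i^2).$$
Let $w=EU=np\,\rho(\sigma,\tau)^2$. Since $U$ is a sum of independent variables with values in $[0,1]$, $EU^2\le w^2+w$. Hölder's inequality $w\le(E\sqrt U)^{2/3}(EU^2)^{1/3}$ then gives
$$E\sqrt U\ge\frac{w}{\sqrt{w+1}}\ge\sqrt w-1.$$
The lemma follows because $2\sqrt3\le4$. □

**Lemma 3** *Almost surely, $TF\ge\psi(1-1/n)$ and, for all $p\in[0,a/2]$,*
$$\iint e^{\sqrt{np}\,\rho/16}\,d\pi_n^{\otimes2}\le2\exp\Big(\tfrac12(T_pF-F)+\psi(1+p/2)-\psi(1)\Big).$$

**Proof** Whenever $F(\mathbf x')$ is finite,
$$\int\exp\big(G_\sigma(\mathbf x')-F(\mathbf x')\big)\mu_n(d\sigma)=1.\tag{2}$$
If one coordinate is replaced, $E'G_\sigma(\mathbf x')=(1-1/n)G_\sigma(\mathbf x)$. Apply $E'$ to (2), use Tonelli's theorem, and then Jensen's inequality for each $\sigma$. This gives $\exp(\psi(1-1/n)-TF)\le1$, which is the first claim.

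Under $p$-resampling, (2) reads $\int e^{\xi_\sigma}\pi_n(d\sigma)=e^{F(\mathbf x')-F(\mathbf x)}$. Since $e^{\max(u,v)}\le e^u+e^v$,
$$\iint\exp\big(\max(\xi_\sigma,\xi_\tau)-F(\mathbf x')+F(\mathbf x)\big)\,d\pi_n^{\otimes2}\le2.\tag{3}$$
We have $E'\xi_\sigma=-pG_\sigma(\mathbf x)$ and $2\max(u,v)=u+v+|u-v|$. By Lemma 2,
$$E'\max(\xi_\sigma,\xi_\tau)\ge-\tfrac p2(G_\sigma+G_\tau)+\tfrac18\big(\sqrt{np}\,\rho(\sigma,\tau)-1\big).$$
Applying $E'$ to (3), with Tonelli's theorem and Jensen's inequality as before, we obtain
$$\iint\exp\Big(\tfrac18\sqrt{np}\,\rho-\tfrac p2(G_\sigma+G_\tau)\Big)d\pi_n^{\otimes2}\le2e^{1/8}e^{T_pF-F}.$$
On the other hand,
$$\iint\exp\Big(\tfrac p2(G_\sigma+G_\tau)\Big)d\pi_n^{\otimes2}=\exp\big(2\psi(1+p/2)-2\psi(1)\big).$$
The Cauchy-Schwarz inequality and $2e^{1/8}\le4$ give the second claim. □

**Proof of Theorem 1** Let $M=(\psi(1+a)-\psi(1))/(an)$, so that $M\ge0$ and $EM\le\lambda$. By convexity of $\psi$,
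$$\psi(1)-\psi(1-1/n)\le M,\qquad\psi(1+p/2)-\psi(1)\le npM/2\quad(0\le p\le a/2).$$
The first inequality and Lemma 3 give $(TF-F)^-\le M$, so Lemma 1 applies. Take $\ell=2\lambda/\varepsilon$. With probability at least $1-\varepsilon$, the conclusion of Lemma 1 holds and, by Markov's inequality, $M\le\ell$.

On this event the exponent on the right-hand side of Lemma 3 is at most $3np\lambda/\varepsilon$. Writing $s=\sqrt{np}/16$, we get
$$\iint e^{s\rho}\,d\pi_n^{\otimes2}\le2\exp(768\lambda s^2/\varepsilon)\qquad\text{for all }0\le s\le\sqrt{an}/23 .$$
Given $\delta$, choose $s=\min\{\varepsilon\delta/(1536\lambda),\sqrt{an}/23\}$. Then $768\lambda s^2/\varepsilon\le s\delta/2$, and hence $\pi_n^{\otimes2}(\rho\ge\delta)\le2e^{-s\delta/2}$. This proves the first assertion.

For the second, only $\delta\le1$ matters because $\rho\le1$. For such $\delta$, the condition $\lambda\ge(an)^{-1/2}$ gives $\varepsilon\delta^2/\lambda\le\delta\sqrt{an}$. □

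### 3.2 Concentration around the maximum likelihood estimate

For $k,t>0$, put
$$W_n^k=\big\{\sigma:\rho(\sigma,\theta_n)\le\sqrt{k\gamma_n\log n}\big\},\qquad H_n(t)=\pi_n^{\otimes2}\big(\rho(\sigma,\tau)>t\sqrt{\gamma_n}\big).$$

**Theorem 2** *Assume 1)-3).*

*i) For all $r>0$ and $\varepsilon\in(0,1)$, there exists $k>0$ such that*
$$\limsup_nP\big(\pi_n(\Theta\setminus W_n^k)>n^{-r}\big)\le\varepsilon.$$
*If $n\gamma_n=o(\log n)$, then $k$ can be chosen so that this probability tends to $0$.*

*ii) Suppose that $n\gamma_n\ge\log n$ for large $n$. For every $\varepsilon\in(0,1)$ there exists $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$, $H_n(t)\le8e^{-ct^2}$ for all $t>0$.*

Parameters with a large divergence are treated by the classical comparison of numerator and denominator, and the others by Theorem 1. For $R\ge1$, let $A_n(R)$ be the event on which both properties in 3) hold and $\sup_\sigma\{\Delta_n-nK/2\}\le Rn\gamma_n/4$.

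**Lemma 4** *On $A_n(R)$, we have $\pi_n(V_n)\ge e^{-1}n^{-b}$ and*
$$\pi_n(K>s)\le e\,n^be^{-ns/4}\quad\text{for all }s\ge R\gamma_n.$$

**Proof** Since $L_n(\theta_n)\le L_n(\theta)=0$,
$$e^{-L_n(\theta_n)}\ge\int e^{-L_n}d\pi\ge\int_{V_n}e^{-L_n}d\pi\ge e^{-1}n^{-b}e^{-L_n(\theta_n)}\ge e^{-1}n^{-b}.$$
This shows that $\pi_n$ exists and gives the first claim. If $K(\sigma)>s\ge R\gamma_n$, then $L_n(\sigma)\ge nK(\sigma)/2-Rn\gamma_n/4\ge ns/4$, which gives the second. □

**Proof of Theorem 2** By 2a) and 3), we can choose $R\ge\max(1,8b)$ such that $P(A_n(R))\ge1-\varepsilon/2$ for large $n$. We work on this event and put $t_n^2=8C_0Rn\gamma_n$.

Let $t\ge t_n$ and $s=t^2/(8C_0n)$, so that $s\ge R\gamma_n\ge\gamma_n$. If $K(\sigma)\le s$, then 2c) gives $\rho(\sigma,\theta)\le t\sqrt{\gamma_n}/2$. By the triangle inequality and Lemma 4,
$$H_n(t)\le2\pi_n(K>s)\le2e\,n^b\exp\big(-t^2/(32C_0)\big),\qquad t\ge t_n.\tag{4}$$

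For $t<t_n$, let $S=\{K\le R\gamma_n\}$, which is not random. By Lemma 4, the pairs outside $S\times S$ have mass at most $2en^b\exp(-t_n^2/(32C_0))$. If $\pi(S)=0$, the other pairs have no mass. Otherwise, apply Theorem 1 on $S$ with the prior $\pi(\cdot\mid S)$, whose posterior is $\pi_n(\cdot\mid S)$. Take $a=1$ and $\varepsilon/2$ in place of $\varepsilon$. By (1) and 2b), we may take $\lambda=C\gamma_n$. For $\delta=t\sqrt{\gamma_n}$ with $t<t_n$, we have $\delta\sqrt n\ge t^2/\sqrt{8C_0R}$. Both terms of the minimum in Theorem 1 are thus at least a constant times $t^2$.

Together with (4), this shows that for some $c_1>0$ and large $n$, with probability at least $1-\varepsilon$,
$$H_n(t)\le2e^{-c_1t^2}+2e\,n^b\exp\Big(-\frac{\max(t,t_n)^2}{32C_0}\Big)\qquad\text{for all }t>0.\tag{5}$$

If $n\gamma_n\ge\log n$, then $t_n^2/(64C_0)\ge b\log n$. The last term of (5) is then at most $2e\exp(-t^2/(64C_0))$, which proves ii).

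For i), note that $\tau\in V_n$ and $\rho(\sigma,\theta_n)>(t+1)\sqrt{\gamma_n}$ imply $\rho(\sigma,\tau)>t\sqrt{\gamma_n}$. By Lemma 4, for large $n$,
$$\pi_n(\Theta\setminus W_n^k)\le e\,n^bH_n\big(\tfrac12\sqrt{k\log n}\big).$$
By (5), this is at most $n^{-r}$ when $k$ is large enough. If $n\gamma_n=o(\log n)$, then $\frac12\sqrt{k\log n}\ge t_n$ eventually, whatever $R$ is. In that case (4) shows that $k=128C_0(2b+r+1)$ works for every $\varepsilon$. □

### 3.3 Parametric and nonparametric models

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2). If a class $\mathcal F$ has an envelope $m\in L_2(Q)$ and $L_2(Q)$ bracketing numbers $N_{[\,]}$, then, for a universal constant $C$,
$$E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\big(f(x_i)-Q(f)\big)\Big|\le C\sqrt n\,\|m\|_2\int_0^1\sqrt{1+\log N_{[\,]}(\eta\|m\|_2)}\,d\eta.\tag{6}$$

**Corollary 1** *Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, let $\pi$ have a Lebesgue density bounded away from zero, and let $\theta_n$ be a maximum likelihood estimate. Suppose that $|\log h_\sigma-\log h_\tau|\le m\|\sigma-\tau\|$ for all $\sigma,\tau$, where $Q(m^2)<\infty$. Then 1)-3) hold, and Theorem 2 applies:*

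*i) with $\gamma_n=n^{-1/2}$, whatever the set of minimizers of $K$;*

*ii) with $\gamma_n=n^{-\kappa/(2\kappa-2)}$, if $K(\sigma)\ge c\|\sigma-\theta\|^\kappa$ on $\Theta$ for some $\kappa\ge2$ and some minimizer $\theta$.*

**Proof** Hypothesis 1) holds with $\phi=\log h_{\sigma_0}$ for any fixed $\sigma_0$. The function $K$ is continuous, so it has a minimizer $\theta$.

We have $\rho(\sigma,\tau)^2\le2Q(m)\|\sigma-\tau\|$ and $|L_n(\sigma)-L_n(\tau)|\le\|\sigma-\tau\|\sum_im(x_i)$. With probability tending to one, $V_n$ therefore contains every $\sigma\in\Theta$ within $n^{-2}$ of $\theta_n$. This set has prior mass at least $cn^{-2d}$, which gives 3).

The class $\{f_\sigma-f_\theta:\|\sigma-\theta\|\le\delta\}$ has envelope $\delta m$, and $N_{[\,]}(\eta\delta\|m\|_2)\le(C/\eta)^d$. By (6),
$$E\sup_{\|\sigma-\theta\|\le\delta}|\Delta_n(\sigma)|\le C\delta\sqrt n.\tag{7}$$
As $\Theta$ is bounded, i) follows from the remark after hypothesis 2).

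For ii), put $u_n=n^{-1/(2\kappa-2)}$, so that $\gamma_n=u_n^\kappa$ and $n\gamma_n=\sqrt n\,u_n=u_n^{2-\kappa}$. Then 2b) follows from (7). For 2a) we use the usual peeling argument, as in Kim and Pollard (1990). Split $\Theta$ into the ball $\|\sigma-\theta\|\le u_n$ and the shells $2^ju_n<\|\sigma-\theta\|\le2^{j+1}u_n$. By (7) and Markov's inequality,
$$P\Big(\sup_\sigma\{\Delta_n-nK/2\}>An\gamma_n\Big)\le\frac CA+\sum_{j\ge0}\frac{C2^j}{A+c2^{j\kappa}},$$
which tends to $0$ as $A\to\infty$. Finally, 2c) follows from $\rho(\sigma,\theta)^2\le4Q(m^2)\|\sigma-\theta\|^2$ and
$$\|\sigma-\theta\|^2\le u_n^2+u_n^{2-\kappa}\|\sigma-\theta\|^\kappa=n\gamma_n\big(\gamma_n+\|\sigma-\theta\|^\kappa\big).\qquad\square$$

**The regular case.** The hypotheses of Abraham and Cadre (2008) do not imply $Q(m^2)<\infty$, so we check directly that their Theorem 2 is covered. They assume that $\theta$ is interior, that $f''_\sigma$ is continuous near $\theta$ with an integrable envelope $J$, and that $Q(f''_\theta)$ and $Q(f'_\theta f_\theta'^T)$ are positive definite. Their Theorem 1 shows that the posterior mass outside a fixed ball around $\theta$ is exponentially small with probability tending to one, and $\theta_n\to\theta$ by assumption. We may therefore condition the prior on a small closed ball.

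On this ball, Taylor's formula gives $Q(f'_\theta)=0$, $K(\sigma)\ge c\|\sigma-\theta\|^2$ and
$$|\Delta_n(\sigma)|\le\sqrt n\,Z_n\|\sigma-\theta\|+n\eta_n\|\sigma-\theta\|^2 .$$
Here $Z_n=C\|n^{-1/2}\sum_if'_\theta(x_i)\|$ and $\eta_n=C\sup_\sigma\|n^{-1}\sum_if''_\sigma(x_i)-Q(f''_\sigma)\|$. Both have bounded expectations, and $\eta_n\to0$ by the uniform law of large numbers. Thus 2a) and 2b) hold with $\gamma_n=1/n$.

Up to sign, the logarithm in the definition of $\rho$ equals $(\sigma-\tau)^T(f'_\theta(x)-f'_\theta(y))$ plus a remainder bounded by
$$C\|\sigma-\tau\|\max(\|\sigma-\theta\|,\|\tau-\theta\|)\,(J(x)+J(y)).$$
The inequality $\min(1,(v+w)^2)\le2v^2+2|w|$ gives $\rho(\sigma,\theta)^2\le C\|\sigma-\theta\|^2$, hence 2c). If $\sigma,\tau\to\theta$ and $(\sigma-\tau)/\|\sigma-\tau\|\to u$, Fatou's lemma gives
$$\liminf\frac{\rho(\sigma,\tau)^2}{\|\sigma-\tau\|^2}\ge2u^TQ(f'_\theta f_\theta'^T)u>0.$$
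So $\rho(\sigma,\tau)\ge c\|\sigma-\tau\|$ if the ball is small enough.

Hypotheses 1) and 3) are checked as in Corollary 1. That part of the proof uses only an integrable Lipschitz constant, here $C(\|f'_\theta\|+J)$, and a prior density bounded below near $\theta_n$. The last sentence of Theorem 2 i) now gives the Euclidean radius $\sqrt{k\log n/n}$ with probability tending to one.

**A nonparametric case.** Let $\mathcal X=[0,1]$, $\Theta=C[0,1]$ and
$$h_\sigma(x)=\Psi(\sigma(x))\Big/\int_0^1\Psi(\sigma(y))\,dy,$$
where $\Psi:\mathbb R\to[1,2]$ is Lipschitz and not constant. If $Q$ has a density, functions with spikes at the observations show that $n^{-1}\sup_\sigma D_n(\sigma)$ stays bounded away from zero. The bound (1) is then useless, but Theorem 1 still gives a rate, uniformly in $Q$.

**Corollary 2** *In this model, let $\pi$ be the law of a centered Gaussian process whose paths have finite Hölder norm $\|\cdot\|_\alpha$ for some $\alpha>1/2$. There is $c>0$ such that, for every $Q$, $n$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
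$$\pi_n^{\otimes2}\big(\rho(\sigma,\tau)\ge t\,n^{-1/4+1/(8\alpha)}\big)\le2e^{-c\varepsilon t^2}\qquad\text{for all }t>0.$$

**Proof** With $\phi=0$ we have $|f_\sigma|\le B=\log2$, so $D_n\le2Bn$ and $d\pi_n/d\pi\le e^{2Bn}$. By Fernique's theorem, $\|\sigma\|_\alpha$ has a Gaussian tail under $\pi$. For a large constant $A$, the set $S=\{\|\sigma\|_\alpha\le A\sqrt n\}$ therefore satisfies $\pi(\Theta\setminus S)\le e^{-4Bn}$ for all $n$. It follows that $\int e^{D_n}d\pi_n\le\exp(\sup_S|D_n|)+1$, and so
$$n\lambda_n(1)\le E\sup_S|D_n|+\log2 .$$
The $\eta$-entropy of $S$ in the uniform norm is at most $C(\sqrt n/\eta)^{1/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), and $\sigma\mapsto f_\sigma$ is Lipschitz in that norm. By (6), $\lambda_n(1)\le Cn^{-1/2+1/(4\alpha)}$, with $C\ge1$ independent of $Q$. The second assertion of Theorem 1 concludes the proof. □

## 4. Posterior expectations and optimality

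We first compare the scale in Theorem 1 with the mean square distance between two draws. For a bounded model, put
$$\lambda_n(0)=\Phi_n'(1)/n=n^{-1}E\int D_n\,d\pi_n.$$
The next statement is a finite-sample form of the known relation between generalization gap and functional variance (Watanabe, 2010).

**Proposition 1** *If $|f_\sigma|\le B$ for all $\sigma$, then, with constants depending only on $B$,*
$$c\,\lambda_n(0)\le E\iint\rho^2\,d\pi_n^{\otimes2}\le C\lambda_n(0).$$

**Proof** Let $y$ be a further observation, let $Y_\sigma=f_\sigma(y)-f_\sigma(x_1)$, and let $\varpi_v$ be the probability proportional to $e^{-vY}\pi_n$. Then $\varpi_0=\pi_n$, and $\varpi_1$ is the posterior with $x_1$ replaced by $y$. By exchangeability,
$$\lambda_n(0)=E\int Y\,d\varpi_0=-E\int Y\,d\varpi_1.$$
The derivative of $v\mapsto\int Y\,d\varpi_v$ is minus the variance of $Y$ under $\varpi_v$. Hence
$$4\lambda_n(0)=E\int_0^1\iint(Y_\sigma-Y_\tau)^2\,d\varpi_v^{\otimes2}\,dv.$$
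Each $\varpi_v$, including $\pi_n$, has a density in $[e^{-2B},e^{2B}]$ with respect to the posterior $\pi'$ based on $x_2,\dots,x_n$. Also $|Y_\sigma-Y_\tau|\le4B$. Up to constants, the right-hand side is therefore $E\iint\min(1,(Y_\sigma-Y_\tau)^2)\,d\pi'^{\otimes2}$. Since $(x_1,y)$ is independent of $\pi'$, this equals $E\iint\rho^2d\pi'^{\otimes2}$. The density bound lets us return from $\pi'$ to $\pi_n$. □

By convexity,
$$\Phi_n(1)/n\le\lambda_n(0)\le\lambda_n(a)\le\Phi_n(1+a)/(an).$$
In every bounded model with $\Phi_n(2)=O(\Phi_n(1))$, the scale $\sqrt{\lambda_n(1)}$ of Theorem 1 thus has the exact order of the root mean square distance.

In general, however, the mean square distance does not imply the tail bound. Let $Q$ be uniform on $[0,1]$, let $h_0=1$, and let $h_j=1+r_j/2$ for $1\le j\le N$, where the $r_j$ are the Rademacher functions. Give prior mass $1/(nN)$ to each $j\ge1$ and the rest to $0$. The likelihoods of $1,\dots,N$ are i.i.d. with mean one. For $N=N(n)$ large enough, their total posterior mass lies in $[1/(2n),2/n]$ with probability at least $1-1/n$. Proposition 1 then gives $\lambda_n(0)=O(1/n)$. But $\rho(0,j)^2=1/2$, so on this event $\pi_n^{\otimes2}(\rho^2\ge1/2)\ge1/(2n)$ for $n\ge4$. Hence $\lambda_n(1)$ cannot be replaced by $\lambda_n(0)$ in Theorem 1.

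We now show that both radii given by Corollary 1 are attained. Take $\Theta=[-4,4]$ with the uniform prior, and $Q=N(0,I_2)$. Let $h_\sigma$ be the density of $N(\zeta(\sigma),I_2)$, where
$$\zeta(\sigma)=\sqrt{1+\omega(\sigma)}\,(\cos\sigma,\sin\sigma).$$
Then $K=\omega/2$. For case i) of Corollary 1, take $\omega=0$ and choose $\theta_n$ in $[-3.2,3.2]$, which is possible by periodicity. For case ii), take $\omega(\sigma)=|\sigma|^\kappa$.

**Proposition 2** *In these models, with $\gamma_n$ as in Corollary 1, every sequence $0\le\delta_n=o(\sqrt{\gamma_n\log n})$ satisfies*
$$P\Big(\pi_n\big(\rho(\sigma,\theta_n)>\delta_n\big)>1/n\Big)\to1.$$

**Proof** With $\theta=0$ and $Z=n^{-1/2}\sum_ix_i$, which has law $N(0,I_2)$,
$$L_n(\sigma)=n\omega(\sigma)/2-\sqrt n\,Z^T(\zeta(\sigma)-\zeta(0)).$$
In case ii), the inequality $L_n(\theta_n)\le0$ gives $\theta_n=O_P(u_n)$, with $u_n$ as in the proof of Corollary 1. In both cases $\theta_n$ stays away from the boundary with probability tending to one, and then $L_n'(\theta_n)=0$.

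We have $|L_n''|\le n\omega''/2+C\sqrt n\|Z\|$. This is $O_P(1/\gamma_n)$ uniformly over $|\sigma-\theta_n|\le\sqrt{\gamma_n\log n}$. Indeed, $\sqrt n\le1/\gamma_n$ in all cases. If $\kappa=2$, then $n\omega''/2=1/\gamma_n$. If $\kappa>2$, then $\sqrt{\gamma_n\log n}=o(u_n)$ and $nu_n^{\kappa-2}=1/\gamma_n$.

Next, $\rho(\sigma,\tau)^2=E\min(1,2\|\zeta(\sigma)-\zeta(\tau)\|^2Z_1^2)$, with the Euclidean norm. So $\rho(\sigma,\tau)\ge c_2|\sigma-\tau|$ for some $c_2>0$ whenever $|\sigma-\tau|\le1$. For large $n$, the interval
$$I_n=\big(\theta_n+\delta_n/c_2,\ \theta_n+\delta_n/c_2+\sqrt{\gamma_n}\,\big]$$
thus lies in $\{\rho(\sigma,\theta_n)>\delta_n\}$. By Taylor's formula, $\sup_{I_n}L_n-L_n(\theta_n)=o_P(\log n)$. Hence $\pi_n(I_n)\ge\frac18\sqrt{\gamma_n}\,n^{-o_P(1)}$, and the result follows from $\sqrt{\gamma_n}\ge n^{-1/2}$. □

In these examples the center has to be random. When $\omega=0$, the point $\zeta(\theta_n)$ is uniform on the unit circle. When $\omega=|\sigma|^\kappa$, the equation $L_n'(\theta_n)=0$ shows that $\theta_n/u_n$ converges in law to $\mathrm{sign}(Z_2)|2Z_2/\kappa|^{1/(\kappa-1)}$. For $\kappa>2$, the fluctuation $u_n$ is of larger order than the radius of $W_n^k$.

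The dependence on the confidence level is also necessary. When $\omega=0$, we have $|L_n''|\le\sqrt n\|Z\|$, and the argument above gives, for large $n$,
$$\pi_n(\Theta\setminus W_n^k)\ge\tfrac18\,n^{-1/4-Ck\|Z\|}.$$
For each fixed $k$, this exceeds $1/n$ with probability bounded away from zero. So $k$ must depend on $\varepsilon$ in the first assertion of Theorem 2 i).

For Theorem 1, take $Q=N(0,1)$ and the two densities $N(\pm1,1)$ with equal prior weights. Then $\lambda_n(1)\le n^{-1/2}$ by (1), and
$$\pi_n^{\otimes2}(\sigma\ne\tau)=\frac1{2\cosh^2(\sum_ix_i)}.$$
For $\varepsilon\le1/2$, this is at least $\frac12e^{-4\varepsilon\sqrt n}$ with probability larger than $\varepsilon$. The factor $\varepsilon$ in the exponent of Theorem 1 therefore has the right order.
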